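\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
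\newcommand{\db}{\bar\partial}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\rb}{\mathrm b}
\newcommand{\re}{\mathrm e}

\title{Universality in Total Variation at Regular Points\\ of Random Normal Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a part of the spectrum of a random normal $n\times n$ matrix can be observed before it becomes distinguishable from its universal limit.

Let the potential be confining and $C^2$ near the droplet. Let $z_0$ be a point of the droplet near which the potential is $C^{3,\alpha}$ with positive Laplacian and the boundary, if present, is a $C^{2,\alpha}$ arc. The linearly rescaled eigenvalues in the disc of radius $r$ about $z_0$ are then at total variation distance $\erf(c\,nr^3)+o(1)$ from the Ginibre process (in the bulk) or the error function process (at the boundary). This holds for $r=O(n^{-1/3})$, and for all $r$ if $c\neq0$. The constant $c$ is explicit, and it vanishes only if the gradient of the density and the curvature of the boundary vanish at $z_0$. For Gaussian potentials with ellipticity parameter $t$, the formula holds uniformly along the whole ellipse as soon as $n(1-t)^3\to\infty$.
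\end{abstract}

\tableofcontents

\section{Introduction}

The normal matrix model owes much of its interest to P.~Wiegmann and A.~Zabrodin, who related it to conformal maps \cite{WZ}. For a potential $V$, its eigenvalues have the joint density
\begin{equation}\label{eq_law}
\frac1{Z_n}\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^n e^{-nV(z_j)},
\end{equation}
and as $n\to\infty$ they fill a compact set $S$, the droplet. For polynomial potentials with a cut-off this was made rigorous by P.~Elbau and G.~Felder \cite{EF}.

R.~Riser \cite{Riser} studied the Gaussian potentials
\begin{equation}\label{eq_gauss}
V(z)=\tfrac1{t_0}\bigl(|z|^2-2\Re(t_1z+t_2z^2)\bigr),\qquad t_0>0,\quad t_1,t_2\in\C,\quad t:=2|t_2|<1,
\end{equation}
whose droplet is an ellipse. His main theorem concerns discs which contain on average a bounded number of eigenvalues. There the correlation functions converge to those of the Ginibre process inside the ellipse, and to those of the error function process on its boundary. The convergence is uniform in the parameters as long as $t\le1-\delta_0$.

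Both limits are now known for general potentials. The bulk is treated in \cite{AHM1,Berman}. After a conditional result in \cite{AKM}, H.~Hedenmalm and A.~Wennman \cite{HW} proved boundary universality for real-analytic potentials whose droplet is bounded by one regular Jordan curve. J.~Cronvall and A.~Wennman \cite{CW} extended this to several analytic curves. Corrections to the boundary density, which involve the curvature, were found in \cite{LR} for the ellipse and in \cite{BHWY} for analytic potentials. For the kernel at points whose rescaled distance grows, see \cite{AC,Molag1,Molag2}. In one dimension, counting functions on growing intervals are compared with their limits in \cite{MM,CT}.

We ask on which discs the whole eigenvalue configuration is universal, that is, can be coupled to coincide with the limit process with probability tending to one. The results above do not decide this, and we know of no earlier answer at the boundary, even for $V=|z|^2$. Let $d_n(z_0,r)$ be the total variation distance between the linearly rescaled eigenvalues in the disc $B(z_0,r)$ and the limit process in the corresponding disc. At regular bulk and boundary points (Definition \ref{def_regular}) we prove
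\begin{equation}\label{eq_intro}
d_n(z_0,r)=\erf\Bigl(\tfrac1{\sqrt8}\,\sigma(z_0)\,\partial\db V(z_0)\,nr^3\Bigr)+o(1)
\end{equation}
for $r=O(n^{-1/3})$, and for all $r$ if $\sigma(z_0)\ne0$. Here $\sigma^2$ is an explicit positive definite quadratic form in the gradient of the logarithm of the density and, at the boundary, the curvature. Where $\sigma\neq0$, universality in total variation therefore holds exactly for $r=o(n^{-1/3})$, that is, for discs with $o(n^{1/3})$ eigenvalues.

No analyticity is needed, and nothing is assumed about the shape of the droplet away from $z_0$. The correlation functions converge under the same assumptions, so the soft edge limits of \cite{HW,CW} are included. For the potentials \eqref{eq_gauss} we prove \eqref{eq_intro} uniformly on the ellipse, with the condition $t\le1-\delta_0$ of \cite{Riser} replaced by $n(1-t)^3\to\infty$. This range is natural: when $n(1-t)^3$ has a finite limit, M.~Bender \cite{Bender} found a different process at the ends of the major axis.

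Several ideas in the proof come from earlier work. Comparing fermionic states through Hilbert--Schmidt norms goes back to \cite{PS}, and was applied to determinantal processes in \cite{Baraud,Olsh}. In the bulk we use approximate reproducing kernels as in \cite{BBS,AHM1}. At the boundary we avoid orthogonal polynomials and construct peak functions, as in \cite{CW}, but we localize with the twisted $\db$-estimate from the Ohsawa--Takegoshi theory \cite{OT,Bern}. The Gaussian fluctuations behind \eqref{eq_intro} are those of \cite{RV,AHM2}; see \cite{BDHK} for mesoscopic scales.

Section \ref{sec_def} contains the definitions and a bound for the distance between two determinantal processes. In Section \ref{sec_ident} we derive an identity for the limiting kernels. In Section \ref{sec_asym} we use it to find the kernel on large discs, up to a small Hilbert--Schmidt error, for an abstract class of weights. Section \ref{sec_veri} verifies that our weights belong to this class. In Section \ref{sec_tv} we compute the limiting distance. The main results are Theorems \ref{th_main} and \ref{th_gauss} in Section \ref{sec_main}. The constant $\sigma$ is evaluated in the appendix.

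\section{Definitions and Known Facts}\label{sec_def}

We write $z=x+iy$, $w=\xi+i\eta$, $x_\pm=\max(\pm x,0)$, $dA=d^2z/\pi$ and $\Delta=\partial\db$. Further $B_R=B(0,R)$, $\DD=B_1$, $\LL=\{x<0\}$ and $\HH=\{x>0\}$. Norms and inner products without index are those of $L^2(\C,dA)$.

\subsection{Potential and Droplet}

A potential is a lower semicontinuous function $V:\C\to\R\cup\{+\infty\}$ which is finite on some open set and satisfies $\liminf_{z\to\infty}V(z)/\log|z|^2>1$. The value $+\infty$ allows for a cut-off. The droplet $S$ is the support of the probability measure $\mu$ which minimizes $\iint\log|z-w|^{-1}d\mu\,d\mu+\int V d\mu$. We always assume that $V$ is $C^2$ in a neighborhood of $S$.

It is known \cite{ST,HM} that then $d\mu=1_S\Delta V\,dA$. For a suitable constant, the $C^1$ function $\check V(z)=\int\log|z-w|^2d\mu(w)+\mathrm{const}$ satisfies
\begin{equation}\label{eq_obst}
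\check V=V\text{ on }S,\qquad \check V\le V\text{ a.e.},\qquad \Delta\check V=1_S\Delta V,\qquad \check V=\log|z|^2+O(1)\text{ at }\infty .
\end{equation}
For \eqref{eq_gauss}, $S$ is a filled ellipse with semi-axes $\sqrt{t_0(1\pm t)/(1\mp t)}$, see \cite{EF,Riser}.

\begin{defin}\label{def_regular}
Let $z_0\in S$ with $\Delta V(z_0)>0$, and let $V$ be $C^{3,\alpha}$ near $z_0$ for some $\alpha\in(0,1)$.

If $z_0$ is an interior point of $S$, we call it a \emph{regular bulk point} and put $\nu=1$. If near $z_0$ the set $S$ is the closed region on one side of a $C^{2,\alpha}$ arc through $z_0$, we call $z_0$ a \emph{regular boundary point}. Then $\nu\in\C$ is the outward unit normal and $\kappa$ the curvature, positive for a disc.

Let $\gamma_1,\gamma_2$ be the derivatives of $\log\Delta V$ at $z_0$ in the directions $\nu$ and $i\nu$. We define $\sigma=\sigma(z_0)\ge0$ by $\sigma^2=(\gamma_1^2+\gamma_2^2)/24$ in the bulk, and at the boundary by
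\begin{equation}\label{eq_sigma}
\sigma^2=\frac{14288\,\kappa^2+13592\,\kappa\gamma_1+26327\,\gamma_1^2+57909\,\gamma_2^2}{972^2}-\frac{4\gamma_2^2}{9\pi^2}.
\end{equation}
\end{defin}

The form \eqref{eq_sigma} is positive definite. It is a Dirichlet energy, see Lemma \ref{lemma_const}.

\subsection{Determinantal Processes}

Let $\cH\subset L^2$ be a closed subspace whose orthogonal projection $P$ has a locally bounded reproducing kernel $K$. We put $K_w=K(\cdot,w)$, and write $\PP_\cH$ for the point process with correlation functions $\det(K(z_j,z_k))$ with respect to $dA$, see \cite{Sosh}. Multiplying $\cH$ by a unimodular function does not change $\PP_\cH$. The law \eqref{eq_law} belongs to $\cH=\{pe^{-nV/2}:\deg p<n\}$.

Let $g$ be real, bounded and compactly supported, and let $X(g)=\sum_jg(z_j)$. Then
\begin{equation}\label{eq_var}
\Var X(g)=\|(1-P)gP\|_\HS^2=\frac12\iint(g(z)-g(w))^2|K(z,w)|^2dA\,dA,
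\end{equation}
and by \cite{Buf}
\begin{equation}\label{eq_tilt}
\PP_{e^{-g/2}\cH}=\frac{e^{-X(g)}}{\EE\,e^{-X(g)}}\,\PP_\cH .
\end{equation}

\subsection{Total Variation Distance}

For a Borel set $\cW\subset\C$ let $d_\cW(\PP,\PP')\in[0,1]$ be the total variation distance between the restrictions of two point processes to $\cW$. It increases with $\cW$.

\begin{lemma}\label{lemma_tv}
Let $\cH,\cH'$ be as above, with projections $P,P'$, and let $\cW$ be bounded. Then
\[
d_\cW(\PP_\cH,\PP_{\cH'})\le2\|(P-P')1_\cW\|_\HS=2\Bigl(\int_\cW\|K_w-K_w'\|^2dA(w)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto a subspace $\cH_0\subset L^2(\cW)$ of finite dimension $m$. With $|X|=(X^*X)^{1/2}$, define an isometry
\[
U:\cH_0\to L^2(\cW)\oplus\cH_0,\qquad Uu=\bigl(|P\Pi|u,\ |(1-P)\Pi|u\bigr),
\]
and define $U'$ in the same way from $P'$. The Araki--Yamagami inequality $\||X|-|Y|\|_\HS\le\sqrt2\|X-Y\|_\HS$ of \cite{AY} gives $\|U-U'\|_\HS\le2\|(P-P')1_\cW\|_\HS$.

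Fix an orthonormal basis of $\cH_0$ and identify the target space with $L^2(\cW\sqcup\{1,\dots,m\})$. Let $\Psi,\Psi'$ be the normalized Slater determinants of the images of this basis under $U,U'$. Then $|\Psi|^2$ and $|\Psi'|^2$ are the densities of the $m$-point processes with kernels $UU^*$ and $U'U'^*$. By the Cauchy--Schwarz inequality, the square of their total variation distance is at most
\begin{align*}
1-|\langle\Psi,\Psi'\rangle|^2&=1-|\det U^*U'|^2\le m-\|U^*U'\|_\HS^2\\
&=\|(1-UU^*)(U'-U)\|_\HS^2\le\|U-U'\|_\HS^2 .
\end{align*}
The restrictions of these processes to $\cW$ have the kernels $\Pi P\Pi$ and $\Pi P'\Pi$. As $\cH_0$ increases to $L^2(\cW)$, these converge in trace norm to $1_\cW P1_\cW$ and $1_\cW P'1_\cW$. Hence the processes converge weakly, and total variation is lower semicontinuous under weak convergence.
\end{proof}

\section{Identities for the Limiting Kernels}\label{sec_ident}

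\subsection{The Limiting Processes}

Let
\[
E(\zeta)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-s\zeta-s^2/2}ds=\tfrac12e^{\zeta^2/2}\erfc\bigl(\zeta/\sqrt2\bigr).
\]
Then $E(\zeta)+E(-\zeta)=e^{\zeta^2/2}$ and $E'=\zeta E-(2\pi)^{-1/2}$. For $\Re\zeta\ge0$, integration by parts gives
\begin{equation}\label{eq_E}
|E(\zeta)|\le\frac{C}{1+|\zeta|},\qquad \zeta E(\zeta)\to\frac1{\sqrt{2\pi}}\quad(\zeta\to\infty).
\end{equation}
The bulk kernel and the edge kernel are
\[
K^\rb(z,w)=e^{(z+\bar w)^2/2-x^2-\xi^2},\qquad K^\re(z,w)=E(z+\bar w)\,e^{-x^2-\xi^2}.
\]
They give the limiting correlation functions of \cite{Riser}, and $|K^\rb|=e^{-|z-w|^2/2}$.

Put $f(z)=(2\pi)^{-1/4}\int a(s)e^{-sz-s^2/4}ds$. The Bargmann transform $a\mapsto fe^{-x^2}$ is unitary from $L^2(\R)$ onto the space $\cH^\rb$ of all $fe^{-x^2}\in L^2$ with $f$ entire, whose kernel is $K^\rb$. The image $\cH^\re$ of $L^2(0,\infty)$ has the kernel $K^\re$. By Plancherel,
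\[
\int_\R|f(x+iy)|^2dy=\sqrt{2\pi}\int|a(s)|^2e^{-2sx-s^2/2}ds .
\]
Hence for entire $f$
\begin{equation}\label{eq_He}
\int|f|^2e^{-2x_-^2}dA<\infty\ \Longrightarrow\ fe^{-x^2}\in\cH^\re\ \Longrightarrow\ \int_{B_L}|f|^2e^{-2x_-^2}dA=o(L)\quad(L\to\infty).
\end{equation}
We write $\PP^\rb$ and $\PP^\re$ for the corresponding processes. The symbol $*$ stands for $\rb$ in the bulk case and for $\re$ in the edge case.

\begin{defin}\label{def_dn}
Let $z_0$ be a regular point and $\epsilon=(n\Delta V(z_0))^{-1/2}$. Let $\PP_{n,z_0}$ be the law of the rescaled eigenvalues $\bar\nu(z_j-z_0)/\epsilon$. We define
\[
d_n(z_0,r)=d_{B_R}(\PP_{n,z_0},\PP^*),\qquad R=r/\epsilon .
\]
\end{defin}

\subsection{A Cauchy Formula}

Let $\Phi$ be the standard normal distribution function and
\[
N^\rb(z,w)=e^{(w+\bar z)^2/2-2x^2},\qquad N^\re(z,w)=E(w+\bar z)e^{-2x^2}+\Phi(2x).
\]

\begin{prop}
For every compactly supported Lipschitz function $q$,
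\begin{equation}\label{eq_cauchy}
q(w)e^{-\xi^2}=\langle qe^{-x^2},K^*_w\rangle-\int\db q(z)\,\frac{e^{-\xi^2}N^*(z,w)}{z-w}\,dA(z).
\end{equation}
Moreover, with $\Gamma=e^{-\xi_+^2-|z-w|^2/4}$,
\begin{equation}\label{eq_bounds}
e^{x_+^2}|K^\re(z,w)|\le\frac{Ce^{-x_-^2-\xi^2}}{1+|z+\bar w|}+\Gamma,\qquad
e^{x_-^2-\xi^2}|N^\re(z,w)|\le Ce^{-x_-^2-\xi^2}+\Gamma .
\end{equation}
\end{prop}

\begin{proof}
We have $N^*(w,w)=1$. Differentiation, using the equation for $E'$, gives
\[
\db_zN^*(z,w)=(w-z)e^{\xi^2-x^2}K^*(w,z).
\]
So \eqref{eq_cauchy} is the Cauchy--Pompeiu formula for $qN^*(\cdot,w)$.

By \eqref{eq_E} and the formula for $E(\zeta)+E(-\zeta)$,
\begin{equation}\label{eq_split}
K^\re=1_{\{x+\xi<0\}}K^\rb+K^{\mathrm s},\qquad |K^{\mathrm s}(z,w)|\le\frac{Ce^{-x^2-\xi^2}}{1+|z+\bar w|}.
\end{equation}
If $x+\xi<0$, then $|z-w|\ge2(x_++\xi_+)$, and so $|K^\rb|\le e^{-x_+^2}\Gamma$. This gives the first bound. The second follows from the first and from $\Phi(2x)\le e^{-2x_-^2}$.
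\end{proof}

\section{Asymptotics of the Kernel for Admissible Weights}\label{sec_asym}

\subsection{Admissible Weights}

We consider weights which, on discs of radius comparable to $R=R_n\to\infty$, differ from $2x^2$ by a slowly varying function of size one. The index $n$ is mostly suppressed.

\begin{defin}
A \emph{profile} is a pair $(F,\hat F)$ of real functions with $F\in C^\infty(\C)$. In the bulk case $\hat F=F$. In the edge case $\hat F=F$ on $\overline\LL$, and the restriction of $\hat F$ to $\overline\HH$ is smooth on $\overline\HH$ and harmonic in $\HH$.

A \emph{phase} is a real function $\vartheta\in C^\infty(\C)$. In the edge case we require that $\hat F+i\vartheta$ is holomorphic in $\HH$. Phases exist, since a harmonic conjugate is smooth on $\overline\HH$ and can be extended.
\end{defin}

\begin{defin}
A sequence of triples $(\phi,\psi,\cH)$ is \emph{admissible} with profile $(F,\hat F)$ if there is a constant $C$ such that for every $\Lambda\ge4$, with $M=\Lambda R$, the following holds for large $n$. Inequalities are meant almost everywhere.
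\begin{itemize}
\item[(A1)] $\psi\in C^1(\C)$ and $0\le\Delta\psi\le C$. The measurable function $\phi:\C\to\R\cup\{+\infty\}$ satisfies $\phi\le\psi+1$ where $\Delta\psi>0$.
\item[(A2)] $\cH\subset L^2$ is a closed subspace with locally bounded kernel. Its elements have the form $fe^{-\phi/2}$, with $f$ entire and $\int_{B_L}|f|^2e^{-\psi}dA=o(L)$ as $L\to\infty$. It contains $fe^{-\phi/2}$ for every entire $f$ with $\int|f|^2e^{-\psi}dA<\infty$.
\item[(A3)] $\phi(z)=2x^2+F_n(z/R)$ on $B_M$, where $F_n\to F$ in $C^2(\overline{B_\Lambda})$.
\item[(A4)] In the bulk case, $\Delta\psi\ge\frac12$ on $B_M$. In the edge case, $\Delta\psi\ge\frac12$ on $B_M\cap\{x<-1\}$ and $|\psi-2x_-^2-\hat F(z/R)|\le1$ on $B_M$.
\item[(A5)] There is a bounded smooth function $\beta\ge1$ on $\C$, the \emph{barrier}, with
\[
|\nabla\beta|\le C,\qquad \beta^2\le Ce^{\phi-\psi},\qquad \Delta\beta\le C\Delta\psi-M^{-1}1_{B_M}.
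\]
\end{itemize}
\end{defin}

In the bulk case, (A5) holds with $\beta=1$ whenever (A4) holds, $\Delta\psi\ge0$ and $\psi\le\phi$. Below, constants $C$ do not depend on $\Lambda$ or $n$, while $C_\Lambda$ and $o(1)$ may depend on $\Lambda$.

\subsection{Two Estimates}

\begin{lemma}\label{lemma_estimates}
Let $(\phi,\psi,\cH)$ be admissible and $\omega=\Delta\psi+M^{-1}1_{B_M}$. For large $n$:
\begin{itemize}
\item[(i)] If $u=fe^{-\phi/2}\in\cH$, then $|u|\le C\|u\|$ on $B_{2R}$, and $\int_{B_M}|f|^2e^{-\psi}dA\le CM\|u\|^2$.
\item[(ii)] If $q$ is Lipschitz and supported in $B_M$, then
\[
\dist(qe^{-\phi/2},\cH)^2\le C\int|\db q|^2e^{-\psi}\omega^{-1}dA .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $B_{3R}$ we have $\Delta\phi\le2$, so $|u(z)|^2e^{2|z-w|^2}$ is subharmonic there. The mean value inequality gives the first claim.

The function $W=|f|^2e^{-\psi}$ satisfies $\Delta W+W\Delta\psi\ge0$. We test this against $\chi_L\beta$, where $\chi_L=\chi_1(\cdot/L)$ is a cut-off equal to $1$ on $B_L\supset B_M$ and supported in $B_{2L}$. By (A5), for fixed $n$,
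\[
\frac1M\int_{B_M}W\,dA\le\int(C+\beta)W\Delta\psi\,dA+O(L^{-1})\int_{B_{2L}}W\,dA .
\]
The last term tends to zero as $L\to\infty$ by (A2). Where $\Delta\psi>0$, conditions (A1) and (A5) give $\beta\le C$ and $W\le C|u|^2$. This proves (i).

(ii) For smooth real $\tau$ and $v\in C_c^\infty(\C)$ we have the twisted identity
\begin{multline*}
\int\tau|\db v+v\db\psi|^2e^\psi dA+\int(\tau\Delta\psi-\Delta\tau)|v|^2e^\psi dA\\
=\int\tau|\partial v|^2e^\psi dA+2\Re\int\partial\tau\;v\,\overline{\partial v}\,e^\psi dA .
\end{multline*}
It follows by integration by parts for smooth $\psi$, and by mollification for our $\psi$.

Take $\tau=2C+\beta+\log\beta$, with the constant $C$ of (A5). Then $|\partial\tau|\le2|\partial\beta|$ and $\Delta\tau=(1+\beta^{-1})\Delta\beta-\beta^{-2}|\partial\beta|^2$. Therefore
\[
\tau\Delta\psi-\Delta\tau-\frac{|\partial\tau|^2}{4\beta^2}\ge\tau\Delta\psi-(1+\beta^{-1})\Delta\beta\ge\omega .
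\]
Estimating the last term of the identity by Cauchy--Schwarz, we get
\[
\int\omega|v|^2e^\psi dA\le\int(\tau+4\beta^2)|\partial v|^2e^\psi dA\le C\int\beta^2|\partial v|^2e^\psi dA .
\]
The Hahn--Banach theorem, applied to the functional $\partial v\mapsto\int v\,\overline{\db q}\,dA$, yields $q_0$ with $\db q_0=\db q$ and
\[
\int|q_0|^2\beta^{-2}e^{-\psi}dA\le C\int|\db q|^2e^{-\psi}\omega^{-1}dA .
\]
The function $q-q_0$ is entire, and $\beta$ is bounded. So $(q-q_0)e^{-\phi/2}\in\cH$ by (A2). Finally $e^{-\phi}\le C\beta^{-2}e^{-\psi}$.
\end{proof}

\subsection{Asymptotics of the Kernel}

Fix a phase $\vartheta$, and put $\ell=\log R$ and $a=\partial(F-i\vartheta)$. In the edge case let $\mathcal A=\{w\in B_R:\xi\ge-\ell\}$, and in the bulk case let $\mathcal A=\emptyset$. For $w\in B_R$ define
\[
k_w(z)=\begin{cases}K^\re(z,w)&\text{if }w\in\mathcal A,\\[2pt]
K^\rb(z,w)\exp\bigl(\frac iR\Im\bigl(a(w/R)(z-w)\bigr)\bigr)&\text{if }w\notin\mathcal A.\end{cases}
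\]

\begin{prop}\label{prop_key}
Let $(\phi,\psi,\cH)$ be admissible, and let $\tilde K$ be the kernel of $e^{-i\vartheta(\cdot/R)/2}\cH$. Then
\[
\lim_{n\to\infty}\int_{B_R}\|\tilde K_w-k_w\|^2dA(w)=0 .
\]
\end{prop}

\begin{proof}
Let $K$ and $P$ be the kernel and the projection of $\cH$. Put $p=\phi-2x^2$ and
\[
k(z)=k_w(z)\,e^{i(\vartheta(z/R)-\vartheta(w/R))/2},
\]
so that $\|\tilde K_w-k_w\|=\|K_w-k\|$. Let $\circ$ stand for $\re$ if $w\in\mathcal A$ and for $\rb$ otherwise.

\emph{1. Reduction.} For each $w$ we shall choose a cut-off $0\le\chi\le1$ supported in $B_M$ with $\chi(w)=1$, and a locally Lipschitz function $h$ with $h(w)=p(w)$. Put
\[
\Upsilon=p-\Re h,\qquad k^\pm=\chi K_w^\circ\,e^{(i\Im h\pm\Upsilon)/2},\qquad Q=|\db\chi|+\chi|\db h| .
\]
With $I_1=\dist(k^-,\cH)$ and $I_2=\|K_w-Pk^+\|$, the triangle inequality gives
\begin{equation}\label{eq_triangle}
\|K_w-k\|\le I_1+I_2+\|k^+-k\|+2\|k^--k\| .
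\end{equation}
We have $k^-=qe^{-\phi/2}$ with $q=\chi e^{h/2}e^{x^2}K_w^\circ$, and $e^{x^2}K_w^\circ$ is entire. By Lemma \ref{lemma_estimates}(ii),
\begin{equation}\label{eq_I1}
I_1^2\le C\int Q^2|K_w^\circ|^2e^{2x^2+\Re h-\psi}\omega^{-1}dA .
\end{equation}
Further, $I_2$ is the supremum of $|u(w)-\langle u,k^+\rangle|$ over unit vectors $u=fe^{-\phi/2}\in\cH$. Formula \eqref{eq_cauchy} with $q=\chi fe^{-h/2}$ shows that
\begin{equation}\label{eq_I2}
I_2\le\sup_u\int Q\,|f|e^{-\Re h/2}\,\frac{e^{-\xi^2}|N^\circ(z,w)|}{|z-w|}\,dA(z).
\end{equation}

\emph{2. Points $w\notin\mathcal A$.} Let $\chi=1$ on $B(w,\ell/4)$, with support in $B(w,\ell/2)$ and $|\nabla\chi|\le1$. Let $h(z)=p(w)+2\partial p(w)(z-w)$. On the support of $\chi$ we have $\omega\ge\frac12$, $\phi\le\psi+1$ and $\Upsilon=O(|z-w|^2/R^2)$.

Since $Q=|\db\chi|$ vanishes on $B(w,\ell/4)$, the bounds \eqref{eq_I1} and \eqref{eq_I2} give $I_1+I_2\le Ce^{-\ell^2/32}$. By Taylor's formula and (A3), the argument of $k/K_w^\rb$ on the support of $\chi$ is
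\[
\tfrac12\Im h+o(|z-w|/R)+O(|z-w|^2/R^2).
\]
So $\|k^\pm-k\|=o(1/R)$ uniformly in $w$. These points contribute $o(1)$ to the integral.

\emph{3. Points $w\in\mathcal A$: the choice of $\chi$ and $h$.} Let $\chi=1$ on $B_{M/2}$, with $|\nabla\chi|\le C/M$. With $G=\hat F+i\vartheta$ let
\[
h(z)=G\bigl(\tfrac{z+1}R\bigr)-G\bigl(\tfrac{w+1}R\bigr)+p(w).
\]
The function $G$ is locally Lipschitz and holomorphic in $\HH$, and $F=\hat F$ on $\overline\LL$. By (A3) and (A4) we thus have on $B_M$, for large $n$,
\begin{gather}
|\db h|\le C_\Lambda R^{-1}1_{\{x<-1\}},\qquad |\psi-2x_-^2-\Re h|\le C,\label{eq_h1}\\
\Im h=\vartheta(z/R)-\vartheta(w/R)+O(C_\Lambda/R),\qquad |\Upsilon|\le C_\Lambda,\label{eq_h2}\\
|\Upsilon|\le o(1)\frac{|z-w|}R+C_\Lambda\frac{1+x_++\xi_+}R .\label{eq_h3}
\end{gather}
The constant in the second bound of \eqref{eq_h1} does not depend on $\Lambda$, because $w\in B_R$. We shall use that
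\begin{equation}\label{eq_intA}
\int_{\mathcal A}e^{-2\xi^2}dA\le CR,\qquad\int_{\mathcal A}e^{-2\xi_+^2}dA\le CR\ell,
\end{equation}
and that $|z-w|$ and $|z+\bar w|$ are at least $|z|/2$ when $|z|\ge M/2$.

\emph{4. The terms $\|k^\pm-k\|$.} By \eqref{eq_bounds} and \eqref{eq_intA},
\begin{gather*}
\int_{\mathcal A}\int_{|z|>M/2}|K^\re|^2\le\frac{CR}M+o(1),\qquad
\int_{\mathcal A}\int_{B_M}|z-w|^2|K^\re|^2\le CRM,\\
\int_{\mathcal A}\int_\C(1+x_++\xi_+)^2|K^\re|^2\le CR\ell .
\end{gather*}
The first bound controls $(1-\chi)k$. The other two, with \eqref{eq_h2} and \eqref{eq_h3}, control $k^\pm-\chi k$. Hence $\int_{\mathcal A}\|k^\pm-k\|^2dA\le C/\Lambda+o(1)$.

\emph{5. The term $I_1$.} By \eqref{eq_h1}, the exponential in \eqref{eq_I1} is at most $Ce^{2x_+^2}$. Where $\db\chi\ne0$ we use $\omega\ge1/M$ and \eqref{eq_bounds}. Where $\db h\neq0$ we have $\omega\ge\frac12$ and $x<0$, and we use $\|K_w^\re\|^2=\Phi(-2\xi)\le e^{-2\xi_+^2}$. This gives
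\begin{equation}\label{eq_final}
I_1^2\le CM^{-1}e^{-2\xi^2}+CMe^{-M^2/32}+C_\Lambda R^{-2}e^{-2\xi_+^2}.
\end{equation}

\emph{6. The term $I_2$.} By \eqref{eq_h1} and \eqref{eq_bounds}, the integrand in \eqref{eq_I2} is at most
\[
CQ\,|f|e^{-\psi/2}\bigl(e^{-x_-^2-\xi^2}+\Gamma\bigr)/|z-w| .
\]
Lemma \ref{lemma_estimates}(i) gives $\int_{B_M}|f|e^{-\psi/2}dA\le CM^{3/2}$. So the part with $\db\chi$ is at most $CM^{-1/2}(e^{-\xi^2}+e^{-M^2/64})$.

In the part with $\db h$ we have $x<-1$, and there $|f|e^{-\psi/2}\le C|u|$. We use $|u|\le C$ for $|z-w|<1$ and Cauchy--Schwarz for $|z-w|\geq1$. This part is then at most $C_\Lambda R^{-1}e^{-\xi_+^2}$. Hence $I_2^2$ also satisfies the bound \eqref{eq_final}.

By \eqref{eq_intA}, the right-hand side of \eqref{eq_final} integrates over $\mathcal A$ to at most $C/\Lambda+o(1)$. With \eqref{eq_triangle}, the upper limit of the integral in the proposition is at most $C/\Lambda$. Now let $\Lambda\to\infty$.
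\end{proof}

\begin{cor}\label{cor_local}
For an admissible sequence, $K\to K^*$ locally uniformly on $\C^2$.
\end{cor}

\begin{proof}
The phase factors tend to $1$ locally uniformly, so $K\to K^*$ in $L^2_{\mathrm{loc}}(\C^2)$. The function $K(z,w)e^{(\phi(z)+\phi(w))/2}$ is holomorphic in $(z,\bar w)$, and $\phi\to2x^2+F(0)$ locally uniformly.
\end{proof}

\begin{cor}\label{cor_compare}
Consider two admissible sequences with the same $R$, both of bulk type or both of edge type. If $\hat F_1-\hat F_2$ is harmonic in a neighborhood of $\overline\DD$, then $d_{B_R}(\PP_{\cH_1},\PP_{\cH_2})\to0$.
\end{cor}

\begin{proof}
Choose phases $\vartheta_1,\vartheta_2$, and a harmonic conjugate $\vartheta_0$ of $\hat F_1-\hat F_2$ on a disc $B_{1+\delta}$. In the edge case normalize it so that $\vartheta_0=\vartheta_1-\vartheta_2$ on $B_{1+\delta}\cap\HH$. Let $\chi\in C_c^\infty(B_{1+\delta})$ be $1$ on $\DD$, and replace $\vartheta_1$ by the phase $\vartheta_1+\chi(\vartheta_0-\vartheta_1+\vartheta_2)$.

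Now $(\hat F_1-i\vartheta_1)-(\hat F_2-i\vartheta_2)$ is antiholomorphic in $\DD$. So the functions $k_w$ of the two sequences coincide. Apply Proposition \ref{prop_key} and Lemma \ref{lemma_tv}.
\end{proof}

\section{Verification of Admissibility}\label{sec_veri}

\subsection{A Barrier for Ellipses}

Let $0\le t<1$, $\delta=1-t$ and $J(\zeta)=c_0+c_1(\zeta+t/\zeta)$. Then $D=\C\setminus J(\{|\zeta|\ge1\})$ is an open filled ellipse. Suppose that $J(\zeta_0)=0$ with $|\zeta_0|=1$, and put $\lambda=|J'(\zeta_0)|$. On $Y=\{|\zeta|\ge1-\delta/4\}$ the map $J$ is injective, and $J'=c_1(1-t\zeta^{-2})$ satisfies
\begin{equation}\label{eq_J}
|J'(\zeta)|\ge\frac{|c_1|\delta}2,\qquad\Bigl|\frac{J'(\zeta_0)}{J'(\zeta)}-1\Bigr|\le\frac{8|\zeta-\zeta_0|}\delta .
\end{equation}

\begin{lemma}\label{lemma_barrier}
Let these data depend on $n$. Suppose that $M\to\infty$, $m:=M/\lambda=o(\delta)$ and $|c_1|\delta^2\to\infty$. Then for large $n$ we have $B_M\subset J(B(\zeta_0,2m))$, and there is a bounded smooth $\beta\ge1$ with
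\[
|\nabla\beta|\le C,\qquad\Delta\beta\le C1_D-M^{-1}1_{B_M},\qquad\beta\le C\text{ on }D,
\]
where $C$ is an absolute constant. If $D=B(-\rho,\rho)$ with $\rho\ge M^2$, then also $\beta\le C$ outside $B(\rho,\rho)$.
\end{lemma}

\begin{proof}
By \eqref{eq_J}, $J'/J'(\zeta_0)\to1$ uniformly on $B(\zeta_0,2m)$, which gives the inclusion. Let $\zeta_*=(1-m)\zeta_0$ and define, for $\zeta\in Y\setminus\{\zeta_*\}$,
\[
b(J(\zeta))=Mm\,\frac{|\zeta|^2-1}{|\zeta-\zeta_*|^2}.
\]
This function is negative in $D$, and nonnegative and bounded outside $D$. Differentiation gives
\[
\Delta b=-\frac{Mm^2(2-m)}{|\zeta-\zeta_*|^4|J'(\zeta)|^2}<0,\qquad
|\partial b|=\frac{Mm\,|1-\bar\zeta\zeta_*|}{|\zeta-\zeta_*|^3|J'(\zeta)|}.
\]
On $B_M\setminus D$ we have $|\zeta-\zeta_*|\le3m$ and $|J'|\le2\lambda$, so $\Delta b\le-1/(324M)$.

If $|\zeta-\zeta_*|<m/2$, then $b<-2M$. Where $b\ge-1$ we therefore have $|\zeta-\zeta_*|\ge m/2$. It follows that $|1-\bar\zeta\zeta_*|\le5|\zeta-\zeta_*|$ and $|\zeta-\zeta_0|\le3|\zeta-\zeta_*|$ there. By \eqref{eq_J},
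\[
|\partial b|\le\frac{5m^2}{|\zeta-\zeta_*|^2}\Bigl(1+\frac{24|\zeta-\zeta_*|}\delta\Bigr)\le C\qquad\text{where }b\ge-1 .
\]

The closure $D'$ of $\C\setminus J(Y)$ has distance at least $|c_1|\delta^2/8\to\infty$ from $\partial D$. Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$, equal to $1$ near $D'$, whose first and second derivatives are bounded by an absolute constant. Let $\theta$ be smooth and convex, constant on $(-\infty,-1]$, with $\theta(s)=s$ for $s\ge0$. Put
\[
\beta=324\bigl(2+\theta(b-\chi)\bigr).
\]
It is constant near $D'$ and near $J(\zeta_*)$, so it extends smoothly to $\C$. The bounds on $b$ give the three stated properties.

For the disc we have $J(\zeta)=\rho(\zeta-1)$ and $b=M^2(2x+|z|^2/\rho)/|z+M|^2$. Outside $D\cup B(\rho,\rho)$ we have $2x\le|z|^2/\rho$ and $|z|\le3|z+M|$. So $b\le18M^2/\rho\le18$ there.
\end{proof}

\subsection{Perturbations of the Limiting Processes}

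For real $g\in C_c^\infty(\C)$ let $\hat g=g$ in the bulk case. In the edge case let $\hat g=g$ on $\overline\LL$, and let $\hat g$ on $\HH$ be the Poisson integral of $g|_{i\R}$. Then $(g,\hat g)$ is a profile, and $\hat g$ is bounded and Lipschitz. We put $g_R=g(\cdot/R)$ and $\cH^g=e^{-g_R/2}\cH^*$, and write $\PP^g$ for the corresponding process.

\begin{prop}\label{prop_tilt}
For any $R\to\infty$, the spaces $\cH^g$ with $\phi=2x^2+g_R$ and a suitable $\psi$ are admissible with profile $(g,\hat g)$.
\end{prop}

\begin{proof}
In the bulk case take $\psi=\phi$ and $\beta=1$. In the edge case let $j$ be a smooth probability density supported in $B(1,1)$, and
\[
\psi(z)=2x_-^2+\int\hat g\bigl((z+\zeta)/R\bigr)j(\zeta)\,dA(\zeta).
\]
The integral is bounded and harmonic in $\HH$. It equals $\hat g(z/R)+O(1/R)$, and its Laplacian is $O(1/R)$. So for large $n$
\[
\tfrac12 1_\LL\le\Delta\psi\le2\cdot1_\LL,\qquad\phi-\psi=2x_+^2+O\bigl((1+x_+)/R\bigr).
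\]
This gives (A1) and (A4). Condition (A2) follows from \eqref{eq_He}, and (A3) is clear. Lemma \ref{lemma_barrier} with $D=B(-R^3,R^3)\subset\LL$ gives a function $\beta\le C(1+x_+)$, which satisfies (A5).
\end{proof}

\subsection{Regular Points of a Fixed Potential}\label{sec_fixed}

For a harmonic polynomial $T=\Re\mathcal T$, with $\mathcal T$ a holomorphic polynomial, put
\begin{equation}\label{eq_resc}
\phi(z)=nV(z_0+\epsilon\nu z)-T(z),\qquad\psi(z)=n\check V(z_0+\epsilon\nu z)-T(z),
\end{equation}
and $\cH=\{pe^{-\mathcal T/2}e^{-\phi/2}:\deg p<n\}$. Then $\PP_\cH=\PP_{n,z_0}$. By \eqref{eq_obst}, $\psi\le\phi$ and (A1) holds. Condition (A2) holds as well. Indeed $|p|^2e^{-n\check V}=O(|z|^{-2})$ if $\deg p<n$, and every entire function in $L^2(e^{-n\check V}dA)$ is a polynomial of degree less than $n$.

We associate with a regular point the cubic polynomial
\begin{equation}\label{eq_cubic}
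F_{z_0}(z)=\begin{cases}\frac12|z|^2(\gamma_1x+\gamma_2y)&\text{in the bulk},\\[2pt]
\frac23(\gamma_1-\kappa)x^3+2\kappa xy^2+2\gamma_2x^2y&\text{at the boundary}.\end{cases}
\end{equation}
In both cases $\Delta F_{z_0}=\gamma_1x+\gamma_2y$. By a \emph{cubic profile} we mean a polynomial $F$ of this form, together with $\hat F=F$ in the bulk case and $\hat F=F1_\LL$ in the edge case.

\begin{prop}\label{prop_fixed}
Let $z_0=z_0(n)$ be regular points converging to a regular point $z_\infty$, all of the same type. Let $n\Delta V(z_0)r^3\to s\in(0,\infty)$ and $R=r/\epsilon$. Then, for suitable $T$, the sequence \eqref{eq_resc} is admissible with the cubic profile $F=sF_{z_\infty}$.
\end{prop}

\begin{proof}
We have $\epsilon R^3\to s$. Hence $R\to\infty$ and $\epsilon M^2\to0$.

In the bulk case, the Taylor polynomial of degree three of $V(z_0+\nu z)$ is $\Delta V(z_0)(2x^2+F_{z_0})$ plus a harmonic polynomial. We remove the latter by means of $T$. The Taylor remainder contributes $O(nr^{3+\alpha})=o(1)$ to $F_n$ in $C^2(\overline{B_\Lambda})$, which proves (A3). Condition (A4) is clear, and we take $\beta=1$.

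Now let $z_0$ be a boundary point. The first derivatives of $\check V$ are continuous, harmonic off $S$, and equal on the arc to the $C^{2,\alpha}$ derivatives of $V$. By boundary Schauder theory \cite[Lemma 6.18]{GT}, $\check V$ is $C^{3,\alpha}$ on the exterior side up to the arc. Its exterior Taylor polynomial of degree three at $z_0$ is harmonic. We let $T$ be $n$ times this polynomial, evaluated at $z_0+\epsilon\nu z$.

The function $(V-\check V)(z_0+\nu z)$ vanishes together with its gradient on the arc $x=-\kappa y^2/2+o(y^2)$. On the exterior side its Laplacian is that of $V$. So its exterior Taylor polynomial is $\Delta V(z_0)(2x^2+F_0)$, where the homogeneous cubic $F_0$ satisfies
\[
F_0(iy)=0,\qquad\partial_xF_0(iy)=2\kappa y^2,\qquad\Delta F_0=\gamma_1x+\gamma_2y .
\]
These conditions give $F_0=F_{z_0}$, and (A3) follows as before. The same expansion at neighboring boundary points shows that $V-\check V\ge c\dist(\cdot,S)^2$ near $z_\infty$.

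In $B_M$ we have $\psi=\phi$ on the rescaled droplet, and $\psi=O(nr^{3+\alpha})=o(1)$ off it. The rescaled boundary lies within $O(\epsilon M^2)=o(1)$ of the imaginary axis, and in such a strip $2x^2$ and $F(z/R)$ are $o(1)$. This proves (A4).

Let $\rho=c'/\epsilon$ with a small fixed $c'>0$. The disc $B(-\rho,\rho)$ lies in the rescaled droplet, and $\Delta\psi\ge\frac12$ on it. The disc $B(\rho,\rho)$ lies outside. With $d=\dist(z,\C\setminus B(\rho,\rho))$ we thus have $\phi-\psi\ge cd^2$ almost everywhere. Lemma \ref{lemma_barrier} gives $\beta\le C(1+d)$, so (A5) holds.
\end{proof}

\subsection{Gaussian Potentials with Varying Parameters}

\begin{prop}\label{prop_gauss}
Let the parameters in \eqref{eq_gauss} and the point $z_0\in\partial S$ depend on $n$. Suppose that $n(1-t)^3\to\infty$ and $\kappa nr^3/t_0\to s\in(0,\infty)$, and let $R=r/\epsilon$. Then, for suitable $T$, the sequence \eqref{eq_resc} is admissible with the cubic edge profile $F=-\frac23s\Re z^3$. This is \eqref{eq_cubic} with $(\kappa,\gamma_1,\gamma_2)=(s,0,0)$.
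\end{prop}

\begin{proof}
The interior of the rescaled droplet is an ellipse $D\subset\LL$ as in Lemma \ref{lemma_barrier}, with $|c_1|^2=n/(1-t^2)\geq n/(2\delta)$ and $\zeta_0J'(\zeta_0)=\lambda$. We have $\Delta\psi=1_D$, and (A1) and (A2) hold as in Section \ref{sec_fixed}.

The Schwarz function $\cS(J(\zeta))=\bar c_0+\bar c_1(\zeta^{-1}+t\zeta)$ is holomorphic on $J(Y)$ and equals $\bar z$ on $\partial D$. Its derivatives are
\begin{equation}\label{eq_schwarz}
\cS'(J(\zeta))=\frac{\bar c_1}{c_1}\,\frac{t-\zeta^{-2}}{1-t\zeta^{-2}},\qquad
\cS''(J(\zeta))=\frac{2n}{(\zeta J'(\zeta))^3}.
\end{equation}
Let $U=\phi-\psi$. Outside $D$ we have $\partial U=\bar z-\cS$, because the difference is holomorphic and vanishes on $\partial D$.

Put $\kappa_n=n/\lambda^3$. Then $\cS(z)=-z+\kappa_nz^2+O(z^3)$ at the origin. The equation $\bar z=\cS(z)$ shows that $\kappa_n$ is the curvature of $\partial D$ at $0$. Hence $\kappa_n=\epsilon\kappa$ and $\kappa_nR^3\to s$, that is, $R\sim s^{1/3}\lambda n^{-1/3}$. Since $\lambda\ge|c_1|\delta$,
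\[
R\ge c(n\delta^3)^{1/6},\qquad\frac m\delta\le C_\Lambda(n\delta^3)^{-1/3},\qquad|c_1|\delta^2\ge(n\delta^3/2)^{1/2}.
\]
So $R\to\infty$ and Lemma \ref{lemma_barrier} applies.

On $B(\zeta_0,2m)$ we have $\zeta J'(\zeta)/\lambda\to1$. By \eqref{eq_schwarz}, $\cS=-z+\kappa_nz^2+o(\kappa_nM^2)$ on $B_M$. Therefore
\[
U=|z|^2-2\Re\int_0^z\cS=2x^2-\tfrac23\kappa_n\Re z^3+o(1)\qquad\text{on }B_M\setminus D,
\]
and $x=O(\kappa_nM^2)=o(1)$ on $\partial D\cap B_M$. The connected set $B_M\cap\{x<-1\}$ misses $\partial D$ and contains $J((1-m/2)\zeta_0)$, so it lies in $D$. We choose $T$ so that $\phi=2x^2-\frac23\kappa_n\Re z^3$. Then $\psi=\phi$ on $D$ and $\psi=o(1)$ on $B_M\setminus D$. This gives (A3) and (A4).

For (A5), consider the outward normal ray with unit direction $\mathbf n$ from any point of $\partial D$. The second derivative of $U$ along it is $2-2\Re(\mathbf n^2\cS')$, which equals $4$ on $\partial D$. Outside $D$, \eqref{eq_schwarz} gives $|\cS'|\le1$ and $|\cS''|\le C(n\delta^3)^{-1/2}\to0$. So $U$ is convex on the ray, with second derivative at least $2$ up to distance $1$. Hence $U\ge\dist(z,D)-1$ everywhere. The barrier of Lemma \ref{lemma_barrier} satisfies $\beta\le C(1+\dist(z,D))$, which proves (A5).
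\end{proof}

\section{Asymptotics of the Total Variation Distance}\label{sec_tv}

We write $\cE(v)=\frac1{4\pi}\int_\C|\nabla v|^2d^2z$.

\subsection{Distance Between Two Perturbations}

\begin{lemma}\label{lemma_var}
For real $g\in C_c^\infty(\C)$, the variance of $X(g_R)$ under $\PP^*$ tends to $\cE(\hat g)$ as $R\to\infty$.
\end{lemma}

\begin{proof}
In the bulk case, substitute $w=Rw'$ and $z=w+\zeta$ in \eqref{eq_var} and let $R\to\infty$. The limit is $\frac12\iint(\nabla g(w')\cdot\zeta)^2e^{-|\zeta|^2}dA\,dA=\cE(g)$.

In the edge case we use \eqref{eq_split}. The term $1_{\{x+\xi<0\}}|K^\rb|^2$ gives $\frac1{4\pi}\int_\LL|\nabla g|^2d^2z$ in the same way, and the mixed term is $O(1/R)$. In the term with $|K^{\mathrm s}|^2$ we may replace $g_R(z)$ by $g(iy/R)$, and likewise for $w$. Indeed the difference is $O(|x|/R)$ and vanishes for $|y|>CR$, so it changes $(g_R(z)-g_R(w))K^{\mathrm s}$ by $O(R^{-1/2})$ in $L^2(\C^2)$.

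By \eqref{eq_E}, $|y-\eta|^2|K^{\mathrm s}|^2\to e^{-2x^2-2\xi^2}/(2\pi)$ as $|y-\eta|\to\infty$. After rescaling $y$ and $\eta$, dominated convergence and the Douglas formula give the contribution
\[
\frac1{8\pi^2}\iint_{\R^2}\frac{(g(iy)-g(i\eta))^2}{(y-\eta)^2}\,dy\,d\eta=\frac1{4\pi}\int_\HH|\nabla\hat g|^2d^2z .\qedhere
\]
\end{proof}

\begin{prop}\label{prop_shift}
For real $g,g'\in C_c^\infty(\C)$,
\[
\lim_{R\to\infty}d_\C(\PP^g,\PP^{g'})=\erf\sqrt{\cE(\hat g-\hat g')/8}.
\]
\end{prop}

\begin{proof}
Let $X_R=X(g_R)-\EE X(g_R)$ and $L_R(\tau)=\log\EE e^{-\tau X_R}$ under $\PP^*$. We claim that
\begin{equation}\label{eq_clt}
L_R(\tau)\to\tau^2\cE(\hat g)/2\qquad\text{for all }\tau\in\R .
\end{equation}
Since $\cE$ is dilation invariant, we may assume here that $g$ is supported in $\DD$. By \eqref{eq_tilt}, $L_R''(\tau)$ is the variance of $X(g_R)$ under $\PP^{\tau g}$. Let $K'$ and $P'$ be the kernel and the projection of $\cH^{\tau g}$, and let $P$ be the projection of $\cH^*$.

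Propositions \ref{prop_tilt} and \ref{prop_key} show that $|K'|-|K^*|\to0$ in $L^2(\C\times B_R)$. In the edge case we also use that $\|K_w^\rb-K_w^\re\|^2=\Phi(2\xi)\le e^{-2\ell^2}$ for $\xi<-\ell$. By \eqref{eq_var} and Lemma \ref{lemma_var}, it follows that $L_R''(\tau)\to\cE(\hat g)$ for each $\tau$.

With $\mathsf m=e^{-\tau g_R/2}$ we have $P'=\mathsf mP\mathsf m^{-1}P'$ and $(1-P')\mathsf mP=0$. Therefore
\[
(1-P')g_RP'=(1-P')\,\mathsf m\,(1-P)g_RP\,\mathsf m^{-1}P' ,
\]
and so $L_R''(\tau)\le e^{2|\tau|\|g\|_\infty}L_R''(0)$. As $L_R(0)=L_R'(0)=0$, dominated convergence proves \eqref{eq_clt}.

Apply \eqref{eq_clt} to all linear combinations of $g$ and $g'$. The centered statistics converge jointly to a Gaussian pair $(Y,Y')$, and all their exponential moments converge. By \eqref{eq_tilt},
\[
d_\C(\PP^g,\PP^{g'})\to\frac12\EE\Bigl|\frac{e^{-Y}}{\EE e^{-Y}}-\frac{e^{-Y'}}{\EE e^{-Y'}}\Bigr| .
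\]
Under the measure with density $e^{-Y'}/\EE e^{-Y'}$, the variable $Y-Y'$ is still Gaussian with variance $\varsigma^2=\cE(\hat g-\hat g')$. So the limit is the total variation distance between $N(0,1)$ and $N(\varsigma,1)$, which is $\erf(\varsigma/\sqrt8)$.
\end{proof}

\subsection{Distance on the Critical Scale}

Let $\Omega=\DD$ in the bulk case and $\Omega=\DD\cup\HH$ in the edge case. For a cubic profile, let $h_F$ be the bounded harmonic function in $\Omega$ with boundary values $\hat F$. Put
\[
v_F=\hat F-h_F\ \text{ in }\Omega,\qquad v_F=0\ \text{ elsewhere}.
\]
This function is bounded and continuous. The following lemma is proved in the appendix.

\begin{lemma}\label{lemma_const}
For $F=F_{z_0}$ we have $\cE(v_F)=\sigma^2$, with $\sigma$ as in Definition \ref{def_regular}.
\end{lemma}

\begin{prop}\label{prop_profile}
For an admissible sequence with cubic profile $F$,
\[
\lim_{n\to\infty}d_{B_R}(\PP_\cH,\PP^*)=\erf\sqrt{\cE(v_F)/8}.
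\]
\end{prop}

\begin{proof}
Let $\varepsilon>0$. We first construct real $g_1\in C_c^\infty(\DD)$ and $g_2\in C_c^\infty(\C)$ such that
\begin{equation}\label{eq_approx}
\cE(\hat g_j-v_F)<\varepsilon^2\quad(j=1,2),\qquad\hat g_2-\hat F\text{ is harmonic near }\overline\DD .
\end{equation}
Let $\Sigma=\C$ in the bulk case and $\Sigma=\LL$ in the edge case. The definition of $\hat v$ extends to continuous $v\in H^1(\Sigma)$ with bounded support in $\overline\Sigma$, and $\hat v_F=v_F$. By reflection and the Dirichlet principle, $\cE(\hat v)\le\frac1{2\pi}\int_\Sigma|\nabla v|^2d^2z$. So it is enough to approximate in $H^1(\Sigma)$.

The function $v_F|_\Sigma$, reflected evenly in the edge case, belongs to $H_0^1(\DD)$. This gives $g_1$.

For $g_2$, let $g_0$ be $F$ times a cut-off equal to $1$ on $B_2$. Then $\hat g_0=\hat F$ on $B_2$; in the edge case this is because $g_0$ vanishes on $i\R$. So $v_0=v_F-\hat g_0$ is harmonic in $\DD$. Let $v_1$ be the dilation $v_0(z/(1+3\delta))$, mollified in the variable $y$ on the scale $\delta$. For small $\delta$ it is close to $v_0$ in $H^1(\Sigma)$. It satisfies $\hat v_1=v_1$, it is harmonic in $B_{1+2\delta}$, and its restriction to $i\R$ is smooth with compact support.

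Choose $v_2\in C_c^\infty(\C)$ close to $v_1$ in $H^1(\Sigma)$. In the edge case we require $v_2=v_1$ on $i\R$. This is possible, since $v_1$ minus a smooth extension of its trace lies in $H_0^1(\LL)$. Let $\chi\in C_c^\infty(B_{1+2\delta})$ be $1$ on $B_{1+\delta}$, and put
\[
g_2=g_0+\chi v_1+(1-\chi)v_2 .
\]
Then $\hat g_2=\hat F+v_1$ on $B_{1+\delta}$. Taking first $\delta$ small and then $v_2$ close to $v_1$, we get \eqref{eq_approx}.

By Corollary \ref{cor_compare} and Proposition \ref{prop_tilt}, $d_{B_R}(\PP_\cH,\PP^{g_2})\to0$. By Proposition \ref{prop_shift}, $\lim d_\C(\PP^{g_2},\PP^{g_1})\le\varepsilon$. The density of $\PP^{g_1}$ with respect to $\PP^*$ depends only on the points in $B_R$. Hence
\[
d_{B_R}(\PP^{g_1},\PP^*)=d_\C(\PP^{g_1},\PP^*)\to\erf\sqrt{\cE(\hat g_1)/8}.
\]
The triangle inequality and $\varepsilon\to0$ finish the proof.
\end{proof}

\section{Uniform Universality in Total Variation}\label{sec_main}

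\subsection{General Potentials}

\begin{theorem}[Universality in Total Variation]\label{th_main}
Let $V$ be a potential which is $C^2$ near its droplet. Let $Z$ be a compact set of regular bulk points, or a compact set of regular boundary points. Then for every $A>0$
\[
\lim_{n\to\infty}\ \sup_{z_0\in Z}\ \sup_{0<r\le An^{-1/3}}\Bigl|d_n(z_0,r)-\erf\Bigl(\frac{\sigma(z_0)\Delta V(z_0)}{\sqrt8}\,nr^3\Bigr)\Bigr|=0 .
\]
If $\sigma$ has no zero on $Z$, the inner supremum may be taken over all $r>0$.

Moreover, for each $m$, the $m$-point correlation function of $\PP_{n,z_0}$ converges to $\det(K^*(a_j,a_k))_{j,k=1}^m$, uniformly for $z_0\in Z$ and $a_1,\dots,a_m\in B_A$.
\end{theorem}

\begin{proof}
It is enough to treat subsequences along which $z_0\to z_\infty\in Z$ and $n\Delta V(z_0)r^3\to s\in[0,\infty]$. If $0<s<\infty$, then Propositions \ref{prop_fixed} and \ref{prop_profile} and Lemma \ref{lemma_const} give
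\[
d_n(z_0,r)\to\erf\bigl(s\,\sigma(z_\infty)/\sqrt8\bigr).
\]
The distance $d_n(z_0,r)$ increases with $r$. If $s=0$, we compare with the radii belonging to a fixed $s'\in(0,\infty)$ and let $s'\to0$. If $s=\infty$ and $\sigma(z_\infty)>0$, we do the same and let $s'\to\infty$.

The last statement follows from Proposition \ref{prop_fixed} with $s=1$ and Corollary \ref{cor_local}.
\end{proof}

\begin{cor}[Sharp Size of the Window]
At every regular point, $d_n(z_0,r_n)\to0$ if $r_n=o(n^{-1/3})$. Suppose in addition that $\nabla\Delta V(z_0)\ne0$, or that $z_0$ is a boundary point with $\kappa\neq0$. Then $d_n(z_0,r_n)\to0$ if and only if $nr_n^3\to0$, and $d_n(z_0,r_n)\to1$ if and only if $nr_n^3\to\infty$.
\end{cor}

\begin{proof}
Under the additional assumption $\sigma(z_0)>0$. Apply Theorem \ref{th_main} with $Z=\{z_0\}$.
\end{proof}

\begin{remark}
It is observed in \cite{Riser} that the limiting correlation functions do not depend on the curvature of the boundary. By the corollary, a single sample begins to reveal the curvature when the disc contains of the order of $n^{1/3}$ eigenvalues. Sharpness refers to the linear rescaling of Definition \ref{def_dn}. We make no claim about nonlinear changes of coordinates.
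\end{remark}

\subsection{Gaussian Potentials}

For Gaussian potentials $\sigma$ is positive on the whole boundary and vanishes in the bulk. In the bulk, a short standard argument gives much larger windows, and we include it to complete the picture.

\begin{theorem}[Uniform Universality for Gaussian Potentials]\label{th_gauss}
Let $V$ be as in \eqref{eq_gauss}.
\begin{itemize}
\item[(i)] Let $L_n\to\infty$ with $L_n\le n$. Then
\[
\lim_{n\to\infty}\ \sup_{\substack{t_0>0,\ t_1\in\C\\ n(1-2|t_2|)^3\ge L_n}}\ \sup_{\substack{z_0\in\partial S\\ r>0}}
\Bigl|d_n(z_0,r)-\erf\Bigl(\frac{\sqrt{1786}}{972}\,\frac{\kappa(z_0)\,nr^3}{t_0}\Bigr)\Bigr|=0 .
\]
The correlation functions of $\PP_{n,z_0}$ converge to those of $\PP^\re$ on bounded sets, uniformly in the same parameters and in $z_0\in\partial S$.
\item[(ii)] Let $n\ge1$, $2|t_2|<1$ and $L\ge1$. Rescale about any interior point $z_0$ of $S$, and let $\cW$ be the set of points of the rescaled droplet at distance at least $L$ from its boundary. Then
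\[
d_\cW(\PP_{n,z_0},\PP^\rb)\le4\sqrt n\,e^{-(L-1)^2/2},
\]
and $\PP_{n,z_0}$ has a kernel $K$ with $|K-K^\rb|\le2e^{-(L-1)^2/2}$ on $\C\times\cW$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We argue as for Theorem \ref{th_main}, with Proposition \ref{prop_gauss} in place of Proposition \ref{prop_fixed}. For $(\kappa,\gamma_1,\gamma_2)=(s,0,0)$, formula \eqref{eq_sigma} gives $\sigma^2/8=1786\,s^2/972^2$.

(ii) Choose $T$ in \eqref{eq_resc} so that $\phi=2x^2$. Then $\cH\subset\cH^\rb$, and so $\|K_w-K_w^\rb\|=\dist(K_w^\rb,\cH)$. For $w\in\cW$ let $\chi=\min(1,(L-|z-w|)_+)$. On its support $\psi=\phi$ and $\Delta\psi=1$.

The proof of Lemma \ref{lemma_estimates}(ii) with $\tau=1$ is H\"ormander's estimate, with constant $1$ and $\omega=\Delta\psi$. Since $\psi\le\phi$, it gives $\dist(\chi K_w^\rb,\cH)\le\|K_w^\rb\,\db\chi\|$. Both this norm and $\|(1-\chi)K_w^\rb\|$ are at most $e^{-(L-1)^2/2}$. Hence $\|K_w-K_w^\rb\|\le2e^{-(L-1)^2/2}$.

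The first claim follows from Lemma \ref{lemma_tv} and $\int_\cW dA\le n$. The second holds because $|u|\le\|u\|$ for $u\in\cH^\rb$.
\end{proof}

\begin{remark}
Theorem \ref{th_gauss} contains the uniform bulk and boundary limits of the correlation functions in \cite[Section 10]{Riser}. For $2|t_2|\le1-\delta_0$, take $L_n=\delta_0^3n$ in (i) and $L$ of order $\sqrt n$ in (ii).
\end{remark}

\appendix
\section{Evaluation of the Constant}

\begin{proof}[Proof of Lemma \ref{lemma_const}]
In the bulk, $v_F=\frac12(|z|^2-1)(\gamma_1x+\gamma_2y)$ in $\DD$. Hence
\[
\cE(v_F)=-\int_\DD v_F\Delta v_F\,dA=\frac{\gamma_1^2+\gamma_2^2}{24}.
\]

At the boundary write $F=a_1x^3+a_2xy^2+a_3x^2y$, where
\[
a_1=\tfrac23(\gamma_1-\kappa),\qquad a_2=2\kappa,\qquad a_3=2\gamma_2 .
\]
Integration over the left half of the disc gives
\begin{equation}\label{eq_app1}
\int_\Omega|\nabla\hat F|^2d^2z=\pi\Bigl(\frac9{16}a_1^2+\frac18a_1a_2+\frac7{48}(a_2^2+a_3^2)\Bigr).
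\end{equation}

The map $z=i\tanh(\zeta/2)$ takes the strip $-\pi<\Im\zeta<\pi/2$ conformally onto $\Omega$. On the lower edge of the strip $h_F$ vanishes. The point $p+i\pi/2$ of the upper edge goes to $-\sech p+i\tanh p$, where $h_F$ has the value
\[
-a_2\sech p-(a_1-a_2)\sech^3p+a_3\sech^2p\,\tanh p .
\]
The Fourier transforms of $\sech p$, $\sech^3p$ and $\sech^2p$ are
\[
\frac{\pi}{\cosh(\pi k/2)},\qquad\frac{\pi(1+k^2)}{2\cosh(\pi k/2)},\qquad\frac{\pi k}{\sinh(\pi k/2)} .
\]
In a strip of width $3\pi/2$, the Dirichlet integral of a harmonic function which vanishes on one edge is $\frac1{2\pi}\int k\coth(3\pi k/2)|\mathcal F(k)|^2dk$, where $\mathcal F$ is the Fourier transform of its values on the other edge. Hence
\begin{equation}\label{eq_app2}
\int_\Omega|\nabla h_F|^2d^2z=\frac\pi8\Bigl(A_1(a_1+a_2)^2+2A_3(a_1^2-a_2^2)+A_5(a_1-a_2)^2+Ba_3^2\Bigr),
\end{equation}
where
\[
A_j=\int_\R\frac{k^j\coth(3\pi k/2)}{\cosh^2(\pi k/2)}\,dk,\qquad B=\int_\R\frac{k^5\coth(3\pi k/2)}{\sinh^2(\pi k/2)}\,dk .
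\]

With $f(k)=1/(\sinh\pi k+\sinh2\pi k)$ we have
\begin{align*}
\frac{\coth(3\pi k/2)}{\cosh^2(\pi k/2)}&=\frac2{\sinh\pi k}-4f(k),\\
\frac{\coth(3\pi k/2)}{\sinh^2(\pi k/2)}&=\frac{\cosh(\pi k/2)}{3\sinh^3(\pi k/2)}+\frac4{3\sinh\pi k}+\frac43f(k).
\end{align*}
The function $f$ has period $2i$. Its residues are $\frac1{3\pi}$ at $0$, $\frac1\pi$ at $i$, and $-\frac2{3\pi}$ at $\frac{2i}3$ and $\frac{4i}3$. Shifting the contour by $2i$ gives
\[
\int_\R f(k)\sin(kp)\,dk=\frac{\cosh p+3-4\cosh(p/3)}{3\sinh p}=\frac{5p}{54}-\frac{13p^3}{5832}+\frac{19p^5}{314928}+O(p^7).
\]
So $\int k^jf\,dk=\frac5{54},\frac{13}{972},\frac{95}{13122}$ for $j=1,3,5$. We also use the standard integrals
\[
\int_\R\frac{k^j\,dk}{\sinh\pi k}=\frac12,\ \frac14,\ \frac12\quad(j=1,3,5),\qquad
\int_\R\frac{k^5\cosh(\pi k/2)}{\sinh^3(\pi k/2)}\,dk=\frac{32}{3\pi^2}.
\]
Together they give
\[
A_1=\frac{17}{27},\qquad A_3=\frac{217}{486},\qquad A_5=\frac{6371}{6561},\qquad B=\frac{32}{9\pi^2}+\frac23+\frac{190}{19683}.
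\]

In particular $h_F$ and $v_F$ have finite Dirichlet integrals. The function $v_F$ is continuous and vanishes on $\partial\Omega$ and at infinity, so its gradient is orthogonal in $L^2(\Omega)$ to that of the harmonic function $h_F$. Therefore $4\pi\cE(v_F)$ is the difference of \eqref{eq_app1} and \eqref{eq_app2}. Inserting $a_1,a_2,a_3$ yields \eqref{eq_sigma}.

Finally, $\cE(v_F)=0$ would make $\hat F=F1_\LL$ harmonic in $\DD$, and hence $F=0$. So the form \eqref{eq_sigma} is positive definite.
\end{proof}

\end{document}
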